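# Direct vs. Indirect Stability Analysis with Adaptive Experiments: A Sharp Threshold at the Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a switched linear system of dimension $n$ takes a number of one-step experiments proportional to $n$. We determine when a direct method that chooses its experiments adaptively can certify stability with fewer. We consider $p$th-moment stability under uniform random switching, where $p=\infty$ means stability under arbitrary switching. The number $m\ge2$ of modes, the decay rate $r<1$ and the confidence are fixed, and measurements are exact. If $r<m^{1/p-1/2}$, which always holds for $p\le2$, and the overshoot is polynomial in $n$, then $O(\log n)$ experiments suffice. If $r>m^{1/p-1/2}$ and overshoot $n^2$ is allowed, every method needs $\Omega(n)$ experiments, so identification is optimal up to a constant factor. For bounded overshoot the threshold is the same, and the cost above it is $n^{\nu+o(1)}$, where $\nu=\min\{1,(4/p+4\log_m(1/r))^{-1}\}>1/2$. These counts are for experiments in which the mode is chosen. With hidden random modes, the lower bounds remain valid and the upper bounds grow by a logarithmic factor.

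## 1. Introduction

There are two ways to certify the stability of an unknown system. An *indirect* method builds a model and analyzes it, and a *direct* method goes from the data to the verdict. A verdict contains much less information than a model, so one may hope that it requires much less data.

Vuille, Berger and Jungers [1] compared the two approaches for switched linear systems sampled at random states. On their benchmark, the indirect certificate needed fewer samples. They raised two further problems: to explain the difference, and to carry out the comparison under adaptive sampling. A comparison of two particular algorithms leaves open whether a better direct method exists.

In this paper, we compare identification with the best possible adaptive method, as the dimension $n$ grows. The outcome depends on the notion of stability. Moments up to the second can be certified with exponentially fewer experiments than identification needs. For higher moments, and for arbitrary switching, this gain survives only when the decay is fast enough for a second-moment bound to imply the desired property.

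**Contributions.** Let $m$ be the number of modes and $r<1$ the decay rate of the systems that must be certified. For $p$th-moment stability, chosen modes and exact measurements, we prove that the optimal number of experiments is as follows.

| Decay rate | Overshoot $n^2$ | Bounded overshoot |
|---|---|---|
| $r<m^{1/p-1/2}$ | $O(\log n)$ | $O(\log n)$ |
| $m^{1/p-1/2}<r<m^{1/p-1/4}$ | $\Theta(n)$ | $n^{\nu+o(1)}$, with $\frac12<\nu<1$ |
| $r\ge m^{1/p-1/4}$ | $\Theta(n)$ | $n^{1+o(1)}$ |

First, we give direct algorithms that attain the sublinear entries. For arbitrary switching, we also give a nearly logarithmic algorithm that tolerates the hidden modes and noise of [1].

Second, and mainly, we prove the lower bounds. They hold for every randomized method, with unlimited computation and unlimited adaptivity. For example, suppose that a method must certify every pair of matrices of spectral norm at most $r$ as stable under arbitrary switching. The cost is $O(\log n)$ for $r=0.70$, exceeds $\sqrt n$ for $r=0.71$, and is $n^{1-o(1)}$ for $r=0.85$.

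### Related work

Direct certificates for switched systems were introduced in [3] and extended to noisy data in [4,1]. Adaptive sampling distributions are studied in [2]. These works analyze particular methods and give no lower bound over all methods. For linear time-invariant systems, the two approaches are compared in [5,6], and stabilization with a sublinear number of samples is obtained in [7]. The factor $\sqrt m$ between second-moment and worst-case growth is classical in model-based analysis [9]. We show that it is also an information barrier.

A threshold at $p=2$ is known for estimating $\ell_p$ norms in data streams [10,11,12], and our first algorithm borrows Indyk's use of stable random variables [11]. The streaming lower bounds concern memory and do not apply to our experiments. Our second algorithm combines the inner-product estimate of the Schatten 4-norm (see [13]) with Lyons' second-moment argument for percolation on trees [14].

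Adaptive lower bounds for products with a single matrix appear in [15,16,17], and we share their use of rotation invariance. Fewer than $n$ products never bound a matrix norm with certainty [18], so our certificates are probabilistic. The covariance martingale in Appendix A is inspired by stochastic localization [19], and its dyadic decomposition is the Rademacher–Menshov device.

### Notation

We write $[m]=\{1,\dots,m\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a word $w=(j_1,\dots,j_T)$ over $[m]$, we put $|w|=T$ and $A_w=A_{j_T}\cdots A_{j_1}$. The empty word is $\emptyset$. The symbol $\lesssim$ hides a factor $(\log n)^{O(1)}$, and "w.h.p." means with probability $1-o(1)$. Two laws are *close* if their total variation distance is $o(1)$.

## 2. Problem Statement

A switched linear system (SLS) $\mathcal A$ consists of $m\ge2$ distinct matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$. Its dynamics is $x(t+1)=A_{j(t)}x(t)$.

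**Definition 1.** For $0<p<\infty$, let
$$f_p(T)=\Big(m^{-T}\sum_{|w|=T}\|A_w\|^p\Big)^{1/p},\qquad f_\infty(T)=\max_{|w|=T}\|A_w\|.$$
The *$p$-radius* of $\mathcal A$ is $\rho_p=\lim_T f_p(T)^{1/T}=\inf_T f_p(T)^{1/T}$; see [8].

The condition $\rho_p<1$ means that the $p$th moment of the state decays exponentially under independent uniform switching. The value $\rho_\infty$ is the joint spectral radius. Comparing $\ell_p$ norms gives
$$f_p(T)\le f_{p'}(T),\qquad \rho_{p'}\le m^{1/p-1/p'}\rho_p\qquad(p\le p').\tag{1}$$
The systems with *decay rate* $r$ and *overshoot* $\kappa$ form the class
$$\mathcal S_p(r,\kappa)=\{\mathcal A: f_p(T)\le\kappa r^T\text{ for all }T\}.$$
For example, suppose that $A_j^\top PA_j\preceq r^2P$ for all $j$, with $I\preceq P\preceq\delta I$, as in [1]. Then $\mathcal A\in\mathcal S_\infty(r,\sqrt\delta)$.

### 2.1 Data-driven analysis and adaptive data collection

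In an *experiment*, a method chooses a state $x$ and a mode $j$, and observes $A_jx$. The choice may depend on all earlier data and on private randomness. By linearity, restricting $x$ to the unit sphere changes nothing.

**Definition 2.** Fix $\beta\in(0,1/2)$. We let $N_p(n,r,\kappa)$ be the least number of experiments with which a method can

- certify each $\mathcal A\in\mathcal S_p(r,\kappa)$ with probability at least $1-\beta$, and
- certify each $\mathcal A$ with $\rho_p\ge1$ with probability at most $\beta$.

In [1], the mode is random and hidden, and independent noise is added. Our experiments can simulate such experiments, so our lower bounds apply to them. Without noise, there is a converse.

**Lemma 3.** Suppose that measurements are exact and that modes are hidden and drawn independently, each with probability at least $\alpha$. Then $N$ experiments with chosen modes can be simulated, up to a relabeling of the modes, by $O(\alpha^{-1}N\log(mN/\beta'))$ experiments, with failure probability at most $\beta'$.

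*Proof.* Repeating an experiment $O(\alpha^{-1}\log(mN/\beta'))$ times reveals the set $\mathcal Y(x)=\{A_jx:j\in[m]\}$, except with probability $\beta'/(2N+1)$. Draw a Gaussian $x_0$. The vectors $A_jx_0$ are almost surely distinct, and we use them as labels.

Given $x$, draw a Gaussian scalar $t$ and collect $\mathcal Y(x)$ and $\mathcal Y(x_0+tx)$. Almost surely, $A_jx_0+tA_kx=A_l(x_0+tx)$ forces $l=j$ and $A_kx=A_jx$. Thus $A_jx$ is the only $y\in\mathcal Y(x)$ with $A_jx_0+ty\in\mathcal Y(x_0+tx)$. ∎

### 2.2 Main results

From now on, $m\ge2$, $p\in(0,\infty]$, $r\in(0,1)$ and $\beta$ are fixed, constants may depend on them, and $n\to\infty$. Define
$$r_p=m^{1/p-1/2},\qquad \nu_0=\frac1{4/p+4\log_m(1/r)},\qquad \nu=\min\{1,\nu_0\}.$$
Note that $r_p\ge1$ exactly when $p\le2$, and that $\nu>1/2$ when $r>r_p$.

**Theorem 4 (polynomial overshoot).** Let $n^2\le\kappa\le n^{O(1)}$. Then
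$$N_p(n,r,\kappa)=\begin{cases}O(\log n)&\text{if }r<r_p,\\ \Theta(n)&\text{if }r>r_p.\end{cases}$$

**Theorem 5 (bounded overshoot).** Let $\kappa\ge1$ be fixed. Then
$$N_p(n,r,\kappa)=\begin{cases}O(\log n)&\text{if }r<r_p,\\ n^{\nu+o(1)}&\text{if }r>r_p.\end{cases}$$

Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

### 2.3 Useful results

**(F1)** The singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. A GOE matrix is a symmetric $D\times D$ matrix $W$ with density proportional to $e^{-\|W\|_F^2/4}$. It satisfies $\|W\|\le3\sqrt D$ with probability tending to one [20].

**(F2)** Let $O$ be a uniformly random (Haar) orthogonal matrix. Condition on adaptively chosen products with $O$ and $O^\top$, which specify $O$ on a subspace $\mathcal K$. Then $O$ is a uniformly random isometry from $\mathcal K^\perp$ to $(O\mathcal K)^\perp$. This follows from invariance, by induction on the number of products; compare [17, Theorem 3.1].

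**(F3)** Consider two sequences of conditionally Gaussian observations with unit variance. If, on every history, the squared differences of their conditional means sum to at most $\eta^2$, then their total variation distance is at most $\eta/2$. This is the chain rule for relative entropy followed by Pinsker's inequality.

**(F4)** Let each $y_i\sim\mathcal N(0,\tau)$ be independent of the past, and let $H_i$ be bounded $d_1\times d_2$ matrices determined by the past. Consider the event that, at some time, $\|\sum H_iy_i\|\ge x$ while $\|\tau\sum H_i^\top H_i\|\le v$ and $\|\tau\sum H_iH_i^\top\|\le v$. Its probability is at most $(d_1+d_2)e^{-x^2/(2v)}$. This is the Gaussian case of the master tail bound in [21].

**(F5)** A real martingale started at zero satisfies $\mathbb E\max_i|M_i|\le C\,\mathbb E\langle M\rangle^{1/2}$, where $\langle M\rangle$ is the sum of its conditional variances and $C$ is universal [22].

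## 3. Indirect Approach

Applying every mode to a basis identifies $\mathcal A$. One then tests whether $f_p(T)<1$, for a $T$ with $\kappa r^T<1$. Hence
$$N_p(n,r,\kappa)\le mn.\tag{2}$$

An accurate model cannot be obtained with $o(n)$ experiments. Let $A_j=rU_j$, with independent Haar matrices $U_j$. After at most $n/2$ experiments, (F2) shows that each $U_j$ has conditional mean zero on a subspace of dimension at least $n/2$. For a uniform unit vector $x$, every prediction of $A_jx$ then has mean squared error at least $r^2/2$.

## 4. Direct Approach

### 4.1 Logarithmically many experiments

Let $p\le2$, and let $\zeta$ be a symmetric $p$-stable variable, with $\mathbb Ee^{it\zeta}=e^{-|t|^p}$. For independent copies $\zeta_i$, the sum $\sum c_i\zeta_i$ has the law of $(\sum|c_i|^p)^{1/p}\zeta$. Also, $\mathbb E|\zeta|^a<\infty$ for $-1<a<p$. Put $c_1=\mathbb E|\zeta|^{-1/2}$. The following algorithm uses superposition to follow all switching sequences with a single state.

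> **Algorithm 1** (Direct bound on $\rho_p$, for $p\le2$)
>
> **Require:** block length $\ell$ and number of rounds $K$.
> 1. Draw $z_0\in\mathbb R^n$ with independent $p$-stable entries.
> 2. For $k=0,\dots,K-1$, set $z_{k+1}=m^{-\ell/p}\sum_{|w|=\ell}\zeta_{k,w}A_wz_k$, with new independent $p$-stable coefficients.
> 3. Return $\overline\rho=(\beta^{-2}c_1^{2K+2}\|z_K\|)^{1/(K\ell)}$.

**Theorem 6.** Algorithm 1 uses at most $2m^\ell K$ experiments. For every SLS, $\rho_p\le\overline\rho$ with probability at least $1-\beta$. For each $\epsilon>0$, there is a constant $\ell$ such that, with $K=\lceil\log(n\kappa/\beta)\rceil$, every $\mathcal A\in\mathcal S_p(r,\kappa)$ gives $\overline\rho\le(1+\epsilon)r$ with probability at least $1-\beta$.

*Proof.* For $0<a\le p$ and $T=(K-k)\ell$, let $V_{k,a}(x)=m^{-T}\sum_{|w|=T}\|A_wx\|^a$. Then
$$\sum_{|w|=\ell}V_{k+1,a}(m^{-\ell/p}A_wx)=m^{\ell(1-a/p)}V_{k,a}(x).\tag{3}$$
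A Gaussian average of $|\langle u,y\rangle|^a$ is a multiple of $\|y\|^a$. Hence $V_{k,a}(x)=\int|\langle u,x\rangle|^a\,\lambda(du)$ for some measure $\lambda$.

Let $z=\sum\zeta_iy_i$ for fixed vectors $y_i$, and put $\omega(u)=\sum_i|\langle u,y_i\rangle|^p$. Then $\langle u,z\rangle$ has the law of $\omega(u)^{1/p}\zeta$. Jensen's inequality for the probability measure proportional to $\omega\lambda$ gives
$$\mathbb E\,V_{k,p}(z)^{-1/(2p)}\le c_1\Big(\sum_iV_{k,p}(y_i)\Big)^{-1/(2p)}.$$
For $a<p$ and $c_2=\mathbb E|\zeta|^a$, subadditivity of $t\mapsto t^{a/p}$ gives
$$\mathbb E\,V_{k,a}(z)\le c_2\sum_iV_{k,a}(y_i).$$
Iterate both inequalities using (3). Since $p\le2$, we have $\sum_i\|A_we_i\|^p\ge\|A_w\|^p$. We obtain
$$\mathbb E\|z_K\|^{-1/2}\le c_1^{K+1}\rho_p^{-K\ell/2},\qquad \mathbb E\|z_K\|^a\le c_2^{K+1}n\kappa^a\big(m^{1/a-1/p}r\big)^{aK\ell}.$$
The first bound holds for every SLS, and the second holds on $\mathcal S_p(r,\kappa)$. Markov's inequality turns the first into the first claim. It turns the second into the second claim, once $a$ is taken close to $p$ and then $\ell$ large. ∎

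For $p\le2$, we certify when $\overline\rho<1$. For $p>2$, we run the algorithm with exponent $2$ and certify when $\overline\rho<r_p$, which is justified by (1). This proves the case $r<r_p$ of Theorems 4 and 5.

### 4.2 Sublinearly many experiments

Let $p<\infty$ and let $\kappa$ be fixed. Take $T=\lceil C\log n\rceil$, with $C$ large enough that $n^{p/4}r^{pT}\le1/n$, and put $\Lambda=T\log n$.

> **Algorithm 2** (Direct certification by random pruning)
> 1. Draw $\lceil\log^2n\rceil$ independent pairs $(z_b,z'_b)$ of standard Gaussian vectors. Define $u_w=\max_b|\langle A_wz_b,A_wz'_b\rangle|^{1/2}$.
> 2. Keep the empty word and set $P(\emptyset)=1$.
> 3. For each kept word $w$ with $|w|<T$ and each $j$, compute $u_{wj}$ and set $P(wj)=\min\{P(w),\Lambda m^{-|wj|}u_{wj}^p\}$. Keep $wj$ with probability $P(wj)/P(w)$.
> 4. Certify if no word of length $T$ is kept. Stop without certifying if the budget of experiments is exhausted.

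**Theorem 7.** For fixed $\kappa$ and $p\in(0,\infty]$, we have $N_p(n,r,\kappa)\lesssim n^{\nu_0}$.

*Proof.* Let $p<\infty$. Given $z$, the variable $\langle Az,Az'\rangle$ is centered Gaussian with standard deviation $\|A^\top Az\|$. This deviation lies between $\|A\|^2|\langle v,z\rangle|$ and $\|A\|^2\|z\|$, where $v$ is a top right singular vector of $A$. In particular, $|\langle Az,Az'\rangle|\ge\|A\|^2$ with probability at least $0.1$. A union bound shows that w.h.p.
$$\|A_w\|\le u_w\lesssim n^{1/4}\|A_w\|\qquad(|w|\le T).$$
Fix Gaussian vectors with this property. The word $w$ is then kept with probability $P(w)$.

Suppose $\mathcal A\in\mathcal S_p(r,\kappa)$. The expected number of kept words of length $t$ is
$$\lesssim\min\{m^t,n^{p/4}r^{pt}\}\le n^{\nu_0},$$
and it is $o(1)$ for $t=T$. So the algorithm certifies w.h.p. within a budget $n^{\nu_0}(\log n)^{O(1)}$.

Suppose $\rho_p\ge1$, so that $F(t):=f_p(t)^p\ge1$ for all $t$. There is a $T'\ge T$ with $F(T'-t)\le2F(T')$ for all $t\le T$, since otherwise $F$ would tend to zero. For $|w|\le T$, set
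$$\pi(w)=\frac{m^{-T'}}{F(T')}\sum_{|w'|=T'-|w|}\|A_{ww'}\|^p.$$
Then $\pi(\emptyset)=1$, $\pi(w)=\sum_j\pi(wj)$ and $\pi(w)\le2m^{-|w|}u_w^p$. Since $\pi$ decreases along branches, $P(w)\ge\min\{1,\Lambda\pi(w)/2\}$.

The sum of $\pi(w)/P(w)$ over the kept words of length $T$ has mean $1$. Its variance is
$$\sum_{|wj|\le T,\ \pi(wj)>0}\pi(wj)^2\Big(\frac1{P(wj)}-\frac1{P(w)}\Big)\le\frac{2T}\Lambda=o(1).$$
Thus some word of length $T$ is kept w.h.p.

For $p=\infty$, choose a finite $p'$ with $m^{1/p'}r<1$ and apply the result to $m^{1/p'}\mathcal A$. By (1), this system has $p'$-radius at least $\rho_\infty(\mathcal A)$, and the exponent $\nu_0$ is unchanged. ∎

### 4.3 Noise and hidden modes

The exponential gain does not depend on exact measurements. Suppose that an experiment at a chosen unit vector $x$ returns $A_jx+\eta$. As in [1], $j$ and $\eta$ are hidden, mutually independent and drawn afresh each time, and each mode has probability at least $\alpha$.

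Start from $\Sigma_0=I$. At step $t$, draw $z_1,\dots,z_J\sim\mathcal N(0,\Sigma_t)$ and measure $y_b=A_{j_b}z_b+\|z_b\|\eta_b$. Set $\Sigma_{t+1}=J^{-1}\sum_by_by_b^\top$.

**Proposition 8.** Let $\epsilon\in(0,1)$ and $J\ge96\epsilon^{-2}\alpha^{-1}\log(T/\beta)$. For every noise law, with probability at least $1-\beta$,
$$\rho_\infty^{2T}\le\frac{\operatorname{tr}\Sigma_T}{((1-\epsilon)\alpha)^T}.$$
If $A_j^\top PA_j\preceq r^2P$ for all $j$, with $I\preceq P\preceq\delta I$, then $\mathbb E\operatorname{tr}\Sigma_T\le n\delta(r^2+\delta\,\mathbb E\|\eta\|^2)^T$.

For fixed parameters with $r^2+\delta\,\mathbb E\|\eta\|^2<\alpha$, stability is therefore certified with $O(\log n\log\log n)$ noisy experiments.

*Proof.* Choose $w$ of length $T$ with $\|A_w\|\ge\rho_\infty^T$. Let $u_T$ be a top left singular vector of $A_w$, and put $u_t=A_{w_{t+1}}^\top u_{t+1}$ and $v_t=u_t^\top\Sigma_tu_t$.

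When $j_b=w_{t+1}$, we have $\langle u_{t+1},y_b\rangle=a+c$, where $a=\langle u_t,z_b\rangle$ and $c=\|z_b\|\langle u_{t+1},\eta_b\rangle$. The pairs $(a,c)$ and $(-a,c)$ have the same law. Averaging over this sign shows that $\min\{(a+c)^2,4a^2\}$ has mean at least $v_t$. Its second moment is at most $48v_t^2$.

For independent nonnegative copies of a variable $R$, the average of $J$ copies falls $x$ below its mean with probability at most $\exp(-Jx^2/(2\mathbb ER^2))$. Restrict the event $j_b=w_{t+1}$ to an independent subevent of probability exactly $\alpha$. We get $v_{t+1}\ge(1-\epsilon)\alpha v_t$, except with probability $e^{-J\epsilon^2\alpha/96}$. The first claim follows from $v_0\ge\rho_\infty^{2T}$ and $v_T\le\operatorname{tr}\Sigma_T$.

For the second claim, the cross term in $\mathbb E\,y_b^\top Py_b$ vanishes by symmetry. Hence $\mathbb E\operatorname{tr}(P\Sigma_{t+1})\le(r^2+\delta\,\mathbb E\|\eta\|^2)\,\mathbb E\operatorname{tr}(P\Sigma_t)$. ∎

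## 5. Limits of the Direct Approach

Together with (2) and Theorems 6 and 7, the next result completes the proofs of Theorems 4 and 5.

**Theorem 9.** Let $r_p<r<1$. For all large $n$:

(a) $N_p(n,r,n^2)\ge c_0n$, for a constant $c_0>0$;

(b) $N_p(n,r,1)\ge n^{\nu'}$, for each fixed $\nu'<\nu$.

We hide a small cycle with gain $g$ per step next to a large random stable system. The cycle responds only to a secret switching word. A superposition of all words of length $T$ enlarges the stable part by $m^{T/2}$ and the cycle by $g^T$, so it gains nothing when $g<\sqrt m$. The proof must exclude every other adaptive strategy as well.

### 5.1 Two random systems

Since $r>r_p$, we can fix $r'<r$, $g>1$ and $\theta>1$ with
$$m^{1/p}/r'<g<g\theta<\sqrt m.$$
Let $\epsilon_0,c_0>0$ be sufficiently small constants, and consider a method that makes $N\le c_0n$ experiments. Choose $L=\Theta(\log n)$ such that $D=n-L$ is even and
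$$r'(g^{L-1}n^{-3})^{1/L}\ge m^{1/p}.\tag{4}$$
Put $d=D/2$. Set $\lambda=n^2/2$ for part (a), and $\lambda=0$ for part (b).

Draw independent Haar matrices $U_1,\dots,U_m$ of size $d$, and a uniform word $s\in[m]^{L-1}$. Define the $D\times D$ and $L\times L$ matrices
$$R_j=\begin{pmatrix}U_j&0\\ \lambda U_j&0\end{pmatrix},\qquad S_j=g\sum_{t:\,s_t=j}e_{t+1}e_t^\top+n^{-3}\mathbf 1_{j=1}\,e_1e_L^\top.$$
Independently, draw a symmetric $\Gamma\in\mathbb R^{D\times D}$ and a matrix $\mathsf B\in\mathbb R^{D\times N}$, with joint density proportional to
$$\mathbf 1_{\|\Gamma-I\|\le5\epsilon_0}\exp\Big(-\frac{D}{4\epsilon_0^2}\|\Gamma-I\|_F^2-\frac12\operatorname{tr}\mathsf B^\top\Gamma\mathsf B\Big).\tag{5}$$
With a further independent Haar matrix $O$ of size $n$, the *unstable system* is
$$A_j=r'O\bar A_jO^\top,\qquad \bar A_j=\operatorname{diag}\big(\Gamma^{1/2}R_j\Gamma^{-1/2},\,S_j\big).$$
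It has $\rho_p\ge1$, by (1) and (4).

The *stable system* is defined in the same way with all $S_j=0$. For small $\epsilon_0$, it satisfies $\|A_w\|\le\sqrt{1+\lambda^2}\,r^{|w|}$ for every $w$. So it belongs to the required class in both parts.

### 5.2 From experiments to Gaussian observations

Given $\Gamma$, the columns of $\mathsf B$ are independent $\mathcal N(0,\Gamma^{-1})$. Let $\Xi\in\mathbb R^{L\times N}$ be an independent standard Gaussian matrix with rows $\xi_t^\top$. Write
$$Z=\begin{pmatrix}\Gamma^{1/2}\mathsf B\\ \Xi\end{pmatrix},\qquad \mathsf B=\sqrt d\begin{pmatrix}B\\B'\end{pmatrix}.$$
Then $Z$ is standard Gaussian and independent of the $\bar A_j$.

A *formal vector* is a finitely supported family $x=(x_w)$ of elements of $\mathbb R^N$, indexed by words. It represents the state
$$\sum_w\bar A_wZx_w=\big(\sqrt d\,\Gamma^{1/2}\mathbf v(x),\,h(x)\big),$$
where $\mathbf v=(v,v')$ and
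$$v(x)=\sum_wU_wBx_w,\qquad v'(x)=B'x_\emptyset+\lambda\sum_{w\ne\emptyset}U_wBx_w,\qquad h(x)=\sum_wS_w\Xi x_w.$$
Applying mode $j$ appends $j$ to every word. The operator $Q_j$, defined by $(Q_jx)_w=x_{wj}$, removes a final letter $j$.

**Lemma 10.** There is a strategy, the same for both systems, whose output is close in law to the output of the method and which has the following form. It knows $U_1,\dots,U_m$ and $\mathsf B$, and it adaptively chooses formal vectors $x_1,\dots,x_q$, where $q=2N$. After choosing $x_k$, it observes
$$Y_{kl}=\sigma\,h(x_k)^\top h(x_l)+\eta_{kl}\qquad(l\le k),\tag{6}$$
with $\sigma=\Theta(n^{-1/2})$ and independent standard Gaussian noises $\eta_{kl}$. The vectors $\mathbf v(x_k)$ with $x_k\ne0$ are orthonormal. At all times, the span $\mathcal X$ of the chosen vectors is invariant under each $Q_j$, and every $x\in\mathcal X$ satisfies
$$\|x_\emptyset\|^2+\sum_j\|v(Q_jx)\|^2\le\theta^2\|v(x)\|^2,\qquad \lambda^2\sum_j\|v(Q_jx)\|^2\le\theta^2\|v'(x)\|^2.\tag{7}$$

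*Proof. Only inner products matter.* An experiment multiplies by $O^\top$, then by $r'\bar A_j$, then by $O$. A simulator generates $O$ as needed, using (F2). When it needs a uniform direction in $\mathcal K^\perp$, it projects and normalizes the next unused column of $Z$. It generates uniform directions in $(O\mathcal K)^\perp$ privately. Thus it only has to keep formal vectors and to know the inner products of the states they represent.

Let $\mathcal X_j$ be the span of the formal vectors to which mode $j$ has been applied. Let $\mathcal X$ be spanned by the results and by the vectors supported on $\emptyset$. Then $Q_j\mathcal X\subseteq\mathcal X_j\subseteq\mathcal X$ and $\dim\mathcal X\le2N$.

*Proof of (7).* The simulation depends on $U_j$ only through at most $N$ adaptive products. By (F2), their new directions can be generated by orthonormalizing the columns of an independent Gaussian matrix $F_j\in\mathbb R^{d\times N}$ with entry variance $1/d$. Hence $U_jv(\mathcal X_j)$ lies in the range of $F_j$.

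By (F1) and $\|\Gamma-I\|\le5\epsilon_0$, the singular values of $[B,B',F_1,\dots,F_m]$ lie w.h.p. in $[\theta^{-1/2},\theta^{1/2}]$. On this event, (7) follows from
$$v(x)=Bx_\emptyset+\sum_jU_jv(Q_jx),\qquad v'(x)=B'x_\emptyset+\lambda\sum_jU_jv(Q_jx).$$
The strategy runs the simulator and halts if (7) is about to fail.

Iterating the first inequality in (7) gives, with $Q_w=Q_{j_1}\cdots Q_{j_T}$,
$$\sum_{|w|<T}\theta^{-2|w|-2}\|x_w\|^2+\theta^{-2T}\sum_{|w|=T}\|v(Q_wx)\|^2\le\|v(x)\|^2.\tag{8}$$
In particular, $v$ is injective on $\mathcal X$. As $\mathcal X$ grows, the strategy can therefore extend a basis $x_1,x_2,\dots$ with orthonormal images under $\mathbf v$.

*The noise is Gaussian.* Complete the square in (5). Given $\mathsf B$,
$$\Gamma=I-\frac{\epsilon_0^2}D\mathsf B\mathsf B^\top+\frac{\epsilon_0}{\sqrt D}W,$$
where $W$ is a GOE matrix conditioned on $\|\Gamma-I\|\le5\epsilon_0$. W.h.p. $\|\mathsf B\|^2\le2D$, and the conditioning event then has probability $1-o(1)$ by (F1). We drop the conditioning, at a cost $o(1)$ in total variation.

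The inner product of two represented states is $d\,\mathbf v(x_k)^\top\Gamma\mathbf v(x_l)+h(x_k)^\top h(x_l)$. Subtract the known part and multiply by $\sigma=\sqrt D/(\epsilon_0d)$. The remaining noises $\mathbf v(x_k)^\top W\mathbf v(x_l)$ are mutually orthogonal linear functionals of $W$. Each is therefore Gaussian and independent of the past, with variance $1$ off the diagonal and $2$ on it. The strategy obtains them from (6) by adding its own noise on the diagonal. Finally, it pads the list with zero vectors. ∎

### 5.3 Indistinguishability

Write $s[b,t)=(s_b,\dots,s_{t-1})$ for $1\le b\le t\le L$. If the link $n^{-3}e_1e_L^\top$ is deleted, then $h$ becomes the map $\phi$ with coordinates
$$\phi_t(x)=\sum_{b\le t}g^{t-b}\langle\xi_b,x_{s[b,t)}\rangle.\tag{9}$$
The stable system corresponds to $g=0$ in this formula, with $0^0=1$. Part (b) rests on the following result, proved in Appendix A.

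**Proposition 11.** Let $L=\Theta(\log n)$, $N\le q\le n$, $\gamma\in[1,2]$ and $0\le g\le m^{\gamma/4}$. Let $s$ be uniform and let $\Xi$ be an independent standard Gaussian matrix. A strategy adaptively chooses $x_1,\dots,x_q$ in $\mathcal H=\bigoplus_{|w|<L}\mathbb R^N$, subject to $\|X\|\le1$ for $X=[x_1,\dots,x_q]$. It observes (6) with $h=\phi$. If $\sigma^2q^\gamma\le n^{-\Omega(1)}$, then the joint law of $s$, the strategy's randomness and the observations is close to its law under pure noise, $Y_{kl}=\eta_{kl}$.

*Proof of Theorem 9.* Since $\beta<1/2$, it suffices to show that the observations in Lemma 10 have close laws for the two systems.

Give $\mathcal X$ the norm $\|v(x)\|$. Call a history *tame* if
$$\|\xi_t\|\le n^{0.6},\qquad g^{t-b}\|Q_{s[b,t)}\|\le n^{0.6}\qquad(b\le t).$$
Once lost, tameness is not regained. By (8), the average of $g^{2T}\|Q_w\|_F^2$ over $|w|=T$ is at most $q(g^2\theta^2/m)^T\le n$. So the history stays tame w.h.p. under any law in which $\mathcal X$ is independent of $s$.

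For the unstable system, $h(x)=\Xi x_\emptyset+\sum_jS_jh(Q_jx)$. Unrolling this recursion gives
$$h_t(x)=\phi_t(x)+n^{-3}g^{t-1}h_L(Q_1Q_{s[1,t)}x).$$
On tame histories, $\|\phi_t\|\le L\theta n^{1.2}$ and $\|h_t-\phi_t\|\le\theta n^{-2.4}\|h_L\|$, as functionals on $\mathcal X$. Therefore
$$\|h_t\|\lesssim n^{1.2},\qquad \|h_t-\phi_t\|\lesssim n^{-1.2}.\tag{10}$$
Note also that a functional with $|\psi(x)|\le c\|\mathbf v(x)\|$ has $\sum_k\psi(x_k)^2\le c^2$.

*(a)* On tame histories, (10) and (7) give
$$|h_t(x)-\langle\xi_t,x_\emptyset\rangle|\lesssim n^{-0.8}\|\mathbf v(x)\|,\qquad |\langle\xi_t,x_\emptyset\rangle|\lesssim n^{0.6}\|\mathbf v(x)\|.$$
The two arrays of means in (6) thus differ by $\lesssim\sigma n^{-0.2}=o(1)$ in Euclidean norm. Apply (F3) conditionally on $(s,\Xi)$, stopping both experiments as soon as a chosen vector destroys tameness. The stopped laws are close. For the stable system, $\mathcal X$ is independent of $s$, so stopping has probability $o(1)$. The unstopped laws are therefore close as well.

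*(b)* Put $\gamma=\max\{1,4\log_m(g\theta)\}\le2$. Taking $r'$ near $r$, $g$ near $m^{1/p}/r'$ and $\theta$ near $1$ makes $1/\gamma$ arbitrarily close to $\nu$. So we may assume $\gamma\nu'<1$, and then $N\le n^{\nu'}$ gives $\sigma^2q^\gamma\le n^{-\Omega(1)}$.

Replace $x_{k,w}$ by $\theta^{-|w|-1}x_{k,w}$ and discard the words of length at least $L$. By (8), the resulting vectors satisfy $\|X\|\le1$. In these coordinates, the gain in (9) is $g\theta$ and the signal strength is $\theta^2\sigma$.

Apply Proposition 11 with gain $0$ and with gain $g\theta$. Both the stable system and the experiment with $h=\phi$ are close to pure noise. In particular, the latter stays tame w.h.p. By (10), restoring the deleted link changes the array of means by $\lesssim\sigma=o(1)$ on tame histories. The stopping argument of part (a) finishes the proof. ∎

## 6. Conclusion

With adaptive exact experiments and a fixed number of modes, the direct approach is exponentially cheaper than identification when $r<m^{1/p-1/2}$. This covers all moments up to the second. Above the threshold, it saves at most a constant factor if overshoot $n^2$ is allowed, and less than a factor $\sqrt n$ if the overshoot is bounded. The obstruction applies to every method, whichever Lyapunov functions it uses.

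The results are asymptotic in $n$, and the constants have not been optimized. We have not determined the cost at the critical rate $r=r_p$, or the exact exponent for overshoots between the two regimes treated. Matching upper bounds under general noise also remain open.

## Appendix A. Proof of Proposition 11

We work under pure noise, so $X$ is independent of $s$. Let $\mathcal L_s$ be the likelihood ratio given $s$. The total variation distance equals $\mathbb E(1-\mathcal L_s)_+$, so it suffices to prove that $\log\mathcal L_s\ge-o(1)$ w.h.p.

For each $s$, we build an approximation $C$ to the posterior covariance of $\xi=(\xi_1,\dots,\xi_L)$. We show that it stays controlled for most $s$, and then use it in a variational lower bound on $\log\mathcal L_s$. Put
$$\varepsilon=\sigma^2q^\gamma,\qquad \mu=m^{1-\gamma/2}.$$
Then $\mu\ge1$ and $g^2\le m/\mu$.

### A.1 The covariance process

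Let $\tau=n^{-C_0}$, for a large integer $C_0$. Split each $Y_{kl}$ into $1/\tau$ Gaussian increments, each with variance $\tau$ and $\tau$ times the mean. Since $Y_{kl}$ is their sum, it suffices to prove the result for the increments $y_0,\dots,y_{M-1}$. Let $(k_i,l_i)$ be the pair to which $y_i$ belongs. Put $X_i=[x_1,\dots,x_{k_i}]$ and $X_M=X$.

Let $\pi_w:\mathcal H\to\mathbb R^N$ be the coordinate map. Define $J_t:\mathcal H\to\mathbb R^{LN}$ by its blocks: $(J_t)_b=g^{t-b}\pi_{s[b,t)}$ for $b\le t$, and zero otherwise. Then $\phi_t(x)=\xi^\top J_tx$. In the presence of the signal, $y_i$ has mean $\tau\xi^\top E_i\xi$, where
$$E_i=\frac\sigma2\sum_tJ_t\big(x_{k_i}x_{l_i}^\top+x_{l_i}x_{k_i}^\top\big)J_t^\top.$$

*Dyadic increments.* For $u\ge1$, let $u^-$ be $u$ with its last nonzero binary digit set to zero. For any sequence $F_i$, write $F^0=F_0$ and $F^u=F_u-F_{u^-}$. Then
$$F_i=\sum_{u\in\mathcal D(i)}F^u,\qquad \mathcal D(i)=\{i,i^-,i^{--},\dots,0\},\qquad |\mathcal D(i)|\lesssim1.\tag{A1}$$
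Each $i$ belongs to $\lesssim1$ of the intervals $[u^-,u)$.

For each $s$, start from the identity and define symmetric matrices by
$$C_{i+1}=C_i+2\chi_i\,C_iE_iC_i\,y_i.$$
Here $\chi_i=1$ if $s$ is *alive* at time $i$, and $\chi_i=0$ otherwise. The word is alive if the $N\times N$ blocks of the $C^u$ satisfy, for all $a$ and all $b\le t$,
$$\sum_{u\le i}\|C^u_{ab}\|_F^2\le L^4q\mu^{a-b},\qquad \sum_{u\le i}\|C^u_{ab}\pi_{s[b,t)}X_i\|_F^2\le L^4q\,m^{b-t}\mu^{a-b}.\tag{A2}$$
The left-hand sides increase with $i$, so $\chi_i$ is nonincreasing.

### A.2 Bounds for a word that is alive

Fix a horizon $\bar\imath$. Let $i^*=i^*(s)$ be the last time, up to $\bar\imath$, at which $s$ is alive. Put $X^*=X_{i^*}$, and let $\sum^*$ denote summation over $u\le i^*$. If $s$ is never alive, these sums are empty. Define
$$G_{at}=(CJ_t)_a=\sum_{b\le t}g^{t-b}C_{ab}\pi_{s[b,t)},$$
with the same time indices and superscripts as $C$.

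The second inequality in (A2) and $g^2\le m/\mu$ give
$$\textstyle\sum^*\|G^u_{at}X^*\|_F^2\lesssim q\mu^{a-t}.\tag{A3}$$
The term $a=b$, $u=0$ of the same inequality gives $\|\pi_{s[b,t)}X^*\|^2\lesssim\min\{1,qm^{b-t}\}\le(qm^{b-t})^{\gamma-1}$. Hence
$$g^{2(t-b)}\|\pi_{s[b,t)}X^*\|^2\lesssim q^{\gamma-1}\mu^{t-b}.\tag{A4}$$
By the symmetry of $C$, it follows that, for $z\in\mathbb R^N$,
$$\textstyle\sum^*\|(G^u_{bt}X^*)^\top z\|^2\lesssim q^{\gamma-1}\sum_{c\le t}\mu^{t-c}\sum^*\|C^u_{cb}z\|^2.\tag{A5}$$
Summing over a basis and using the first inequality in (A2), we get
$$\textstyle\sum^*\|G^u_{bt}X^*\|_F^2\lesssim q^\gamma\mu^{t-b}.\tag{A6}$$

### A.3 Most words stay alive

Let $\mathbb E_b$ denote the average over $s_1,\dots,s_{b-1}$, with the other letters and the observations fixed.

**Lemma 12.** W.h.p., the following inequalities hold for all $\bar\imath\le M$, all $a,b$, all values of $s_b,\dots,s_{L-1}$, all $z\in\mathbb R^N$ and all $\mathbb R^N$-valued functions $f$ of $s$:
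$$\sum_{u\le\bar\imath}\mathbb E_b\|C^u_{ab}z\|^2\le2\mu^{a-b}\|z\|^2,\qquad \sum_{u\le\bar\imath}\|\mathbb E_b(C^u_{ab})^\top f\|^2\le2\mu^{a-b}\,\mathbb E_b\|f\|^2.\tag{A7}$$

*Proof.* The term $u=0$ contributes at most half of each right-hand side. Assume (A7) at horizon $\bar\imath<M$, and let $H_i=2\chi_i(C_iE_iC_i)_{ab}$. We claim that
$$\tau\sum_{i\le\bar\imath}\mathbb E_b\|H_iz\|^2\lesssim\varepsilon\mu^{a-b}\|z\|^2,\qquad \tau\sum_{i\le\bar\imath}\|\mathbb E_bH_i^\top f\|^2\lesssim\varepsilon\mu^{a-b}\,\mathbb E_b\|f\|^2.\tag{A8}$$
The matrix $H_i$ is a sum of $2L$ terms
$$\sigma\chi_i\,(G_{at,i}x_k)(G_{bt,i}x_l)^\top,$$
with $(k,l)=(k_i,l_i)$ or $(l_i,k_i)$. It suffices to treat one value of $t$ and one of the two orders. Each pair $(k,l)$ then occurs for at most $1/\tau$ indices $i$.

*First inequality of (A8).* By (A1) and Cauchy–Schwarz, the contribution is
$$\textstyle\lesssim\sigma^2\,\mathbb E_b\Big[\sum^*\|G^u_{at}X^*\|_F^2\cdot\sum^*\|(G^u_{bt}X^*)^\top z\|^2\Big].$$
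By (A3), (A5) and (A7), this is $\lesssim\sigma^2\,q\mu^{a-t}\,q^{\gamma-1}\mu^{t-b}\|z\|^2$, as required.

*An averaging bound.* We next show that
$$\sum_{u\le\bar\imath}\|\mathbb E_b(G^u_{at})^\top f\|^2\lesssim m^{(t-b)_+}\mu^{a-t}\,\mathbb E_b\|f\|^2.\tag{A9}$$
First let $b=t$. The term of $G_{at}$ with index $c$ contributes the vector
$$g^{t-c}m^{c-t}\sum_{|w|=t-c}\pi_w^\top\,\mathbb E_c\big[(C^u_{ac})^\top f\big]\big|_{s[c,t)=w}.$$
The summands are orthogonal. By (A7), the sum over $u$ of the squared norms is at most
$$2(g^2/m)^{t-c}\mu^{a-c}\,\mathbb E_t\|f\|^2\le2\mu^{a-t}\,\mathbb E_t\|f\|^2.$$
This proves (A9) for $b=t$. For $b>t$, apply Jensen's inequality to the additional letters. For $b<t$, apply the case $b=t$ to $f$ multiplied by $m^{t-b}$ and by the indicator that $s[b,t)$ has its prescribed value.

*Second inequality of (A8).* We must bound $\sigma^2R$, where
$$R=\tau\sum_{i\le\bar\imath}\big\|\mathbb E_b\big[\chi_i\langle f,G_{at,i}x_k\rangle\,G_{bt,i}x_l\big]\big\|^2.$$
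Let $\Psi=\max_s\sum^*\|G^u_{bt}X^*\|_F^2$. Jensen's inequality, (A1) and (A3) give
$$R\lesssim q\,\mu^{a-t}\,\Psi\,\mathbb E_b\|f\|^2.\tag{A10}$$

For a second bound, set $\psi^u_l=G^u_{bt}x_l$ if $u\le i^*$ and $l\le k_{i^*}$, and set $\psi^u_l=0$ otherwise. Then $\chi_iG_{bt,i}x_l=\chi_i\sum_{u\in\mathcal D(i)}\psi^u_l$. Expand $\chi_i$ and $G_{at,i}$ by (A1) as well. Cauchy–Schwarz gives
$$R\lesssim\sum_{k,l\le k_{\bar\imath}}\ \sum_{u,u',u''\le\bar\imath}\big\|\mathbb E_b\big[\chi^{u''}\langle f,G^u_{at}x_k\rangle\,\psi^{u'}_l\big]\big\|^2.$$
Sum over $k$ using $\|X\|\le1$. Then apply (A9) to $f$ multiplied by each coordinate of $\chi^{u''}\psi^{u'}_l$. Since $\chi_i$ changes at most once, $\sum_{u''}(\chi^{u''})^2\lesssim1$. We obtain
$$R\lesssim m^{(t-b)_+}\mu^{a-t}\,\Psi\,\mathbb E_b\|f\|^2.\tag{A11}$$
If $t\le b$, combine (A11) with (A6). If $t>b$, then $\Psi\lesssim q\mu^{b-t}$ by (A3), and we combine (A10) and (A11) using
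$$\min\{q,m^{t-b}\}\le q^{\gamma-1}\mu^{2(t-b)}.$$
In both cases $R\lesssim q^\gamma\mu^{a-b}\,\mathbb E_b\|f\|^2$. This proves (A8).

*Concentration.* Fix $a,b$ and $s_b,\dots,s_{L-1}$. Regard $H_i$ as a matrix from $\mathbb R^N$ to the space of functions with squared norm $\mathbb E_b\|f\|^2$. For $u\ge1$,
$$C^u_{ab}=\sum_{i\in[u^-,u)}H_iy_i.$$
Stack the running versions of these sums over all $u\le M$, once vertically and once horizontally. Each $i$ occurs in $\lesssim1$ blocks. By (A8), both stacked martingales have variance parameter $\lesssim\varepsilon\mu^{a-b}$ in (F4), up to and including the first time at which (A7) fails.

At that time, one of the two has norm at least $\mu^{(a-b)/2}$. The dimensions and the number of these martingales are $n^{O(1)}$, and $\varepsilon\le n^{-\Omega(1)}$. The lemma follows from (F4) and a union bound. ∎

Suppose that (A7) holds at time $M$. The map $\pi_{s[b,t)}$ does not depend on $s_1,\dots,s_{b-1}$, and the average of $\|\pi_{s[b,t)}X\|_F^2$ over $s$ is at most $qm^{b-t}$. So each left-hand side in (A2) has average at most $2L^{-4}$ times its right-hand side. There are at most $2L^3$ conditions. By Markov's inequality, $s$ is alive at time $M$ w.h.p.

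### A.4 The likelihood ratio

Take the horizon $\bar\imath=M$. On the event that $s$ stays alive, write $C=C_M$.

At every step at which $s$ is alive, $\|C_i\|$ and $\|E_i\|$ are at most $n^{O(1)}$, with an exponent that does not depend on $C_0$. W.h.p., $|y_i|\le\sqrt\tau\log n$ for all $i$. For large $C_0$, the matrices
$$C_{i+1}=C_i^{1/2}\big(I+2y_iC_i^{1/2}E_iC_i^{1/2}\big)C_i^{1/2}$$
then remain positive definite, and $C_{i+1}^{-1}=C_i^{-1}-2y_iE_i(I+2y_iC_iE_i)^{-1}$. Expansion to second order gives
$$C^{-1}=I-2\sum_iE_iy_i+4\tau\sum_iE_iC_iE_i+\text{error},$$
$$\log\det C=2\sum_i\operatorname{tr}(E_iC_i)y_i-2\tau\sum_i\operatorname{tr}\big[(E_iC_i)^2\big]+\text{error}.$$
The cubic remainders total at most $n^{O(1)}\sqrt\tau$. Replacing $y_i^2$ by $\tau$ introduces martingales, stopped when $s$ dies, with second moments at most $n^{O(1)}\tau$. Thus, for large $C_0$, the errors are w.h.p. $o(1)$, even after multiplication by $\operatorname{tr}C$.

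The likelihood ratio is
$$\mathcal L_s=\mathbb E_{\xi\sim\mathcal N(0,I)}\exp\sum_i\Big(y_i\,\xi^\top E_i\xi-\frac\tau2(\xi^\top E_i\xi)^2\Big).$$
Change the law of $\xi$ to $\mathcal N(0,C)$ and apply Jensen's inequality:
$$\log\mathcal L_s\ge\sum_i\Big(y_i\operatorname{tr}(E_iC)-\frac\tau2[\operatorname{tr}(E_iC)]^2-\tau\operatorname{tr}\big[(E_iC)^2\big]\Big)-\frac12\operatorname{tr}(C-I)+\frac12\log\det C.$$
Write $\operatorname{tr}(C-I)=\operatorname{tr}[C(I-C^{-1})]$ and substitute the two expansions. With $\Delta_i=C-C_i$, this yields
$$\log\mathcal L_s\ge\sum_i\operatorname{tr}(E_iC_i)y_i-\frac\tau2\sum_i[\operatorname{tr}(E_iC)]^2-\tau\sum_i\operatorname{tr}\big[(E_i\Delta_i)^2\big]-o(1).\tag{A12}$$

It remains to show that the three sums are $o(1)$ w.h.p. Let $\Sigma_i^{tt'}(k,l)=x_k^\top J_t^\top C_iJ_{t'}x_l$. For column indices $k,l$ of $X^*$, let $\Omega(k,l)$ be the maximum of $|\Sigma_i^{tt'}(k,l)|$ over $t,t'$ and $i\le i^*$. Set $\Omega(k,l)=0$ otherwise.

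By (A3) and (A4), $\sum^*\|X^{*\top}J_t^\top C^uJ_{t'}X^*\|_F^2\lesssim q^\gamma\mu^{t-t'}$. By symmetry we may take $t\le t'$. Hence (A1) gives, on every history,
$$\sum_{k,l}\Omega(k,l)^2\lesssim q^\gamma.\tag{A13}$$
Since $\operatorname{tr}(E_iC_{i'})=\sigma\sum_t\Sigma_{i'}^{tt}(k_i,l_i)$, the second sum in (A12), with its factor $\tau$, is $\lesssim\varepsilon$. The first sum, with the factors $\chi_i$ inserted, is a martingale with second moment $\lesssim\varepsilon$.

For the third sum, put $\delta^{tt'}=\Sigma_M^{tt'}-\Sigma_i^{tt'}$ and $(k,l)=(k_i,l_i)$. Then
$$\operatorname{tr}\big[(E_i\Delta_i)^2\big]=\frac{\sigma^2}2\sum_{t,t'}\Big(\delta^{tt'}(k,l)\,\delta^{tt'}(l,k)+\delta^{tt'}(k,k)\,\delta^{tt'}(l,l)\Big).$$
The first products contribute $\lesssim\varepsilon$ in total, by (A13).

For the second products, fix $t,t'$. From the time at which $x_k$ is chosen, $\Sigma_i^{tt'}(k,k)$ is a martingale. Its increment is $y_i$ times a coefficient of size $\lesssim\sigma\,\Omega(k,k_i)\,\Omega(k,l_i)$. So its conditional variances sum to $\lesssim\sigma^2\big(\sum_l\Omega(k,l)^2\big)^2$. Let $\Theta_k$ be its maximal displacement. By (F5) and (A13),
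$$\mathbb E\Big[\sigma\sum_k\Theta_k\Big]\lesssim\sigma^2q^\gamma=\varepsilon.$$
The second products contribute at most $2(\sigma\sum_k\Theta_k)^2$, which is w.h.p. $o(L^{-2})$ for all $t,t'$ simultaneously.

All three sums in (A12) are therefore $o(1)$ w.h.p., and $\log\mathcal L_s\ge-o(1)$. ∎
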